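\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[Physarum dynamics with threshold response]{A Physarum Dynamics with Threshold Response\\ Solves Linear Programs Exactly\\ in Polynomial Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Physarum dynamics, a model of slime mold growth, approximates linear programs in time proportional to the inverse of the relative error, and cannot solve them exactly in polynomial time. We remove this obstacle by changing only the response of the tubes in the undirected model. Each of the $m$ tubes shrinks at relative rate $1$ when its pressure gradient is below a threshold, and grows at relative rate $M$ when it is above. If $M$ is a suitable constant multiple of $m$, then every Filippov solution yields exact primal and dual optima after a finite time that does not depend on the optimality gap. From unit capacities, this time is $O(m\log m)$ for shortest paths with arbitrary positive real lengths. For a solvable standard form program with integer constraints $Ax=b$, subdeterminants at most $D$ and arbitrary real costs, it is $O(\log(mD\|b\|_1))$, after adding one row and one column and shifting the costs. Smooth saturating responses with exponent of order $\eps^{-1}\log m$ reach relative error $\eps$ in time logarithmic in $1/\eps$. Polynomial time is impossible for the threshold rule if $M=o(m/\log m)$. All bounds concern continuous time, not the number of steps of a discretization.
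\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

A basic question about a natural algorithm is whether it is efficient by the standards applied to designed ones. The slime mold \emph{Physarum polycephalum} is a good test case. It finds shortest paths in mazes \cite{NYT}, and it has a simple mathematical model \cite{TKN}: fluid moves through a network of tubes like current through resistors, and each tube adapts to the flow that it carries. The model provably finds shortest paths \cite{BMV}, and its directed and undirected versions solve linear programs (LPs) with positive costs \cite{SV-LP,BBKKM}.

Two kinds of bounds are known for the convergence time of the directed version. Straszak and Vishnoi \cite{SV-LP} proved that the error decays exponentially, but their rate can be exponentially small in the input length. Bonifaci \cite{Bon-time} proved that relative error $\eps$ is reached, from a feasible start $x(0)$, by time
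\begin{equation}
\label{eq:old}
\frac{6}{\eps}\left(\ln\frac{\cost(x(0))}{\opt}+\mathrm{KL}(\xi^*,\xi(0))\right).
\end{equation}
Here $\xi(0)$ and $\xi^*$ are the vectors of cost shares $c_jx_j/\cost(x)$ at the start and at an optimum. This is polynomial in the input length, but exponential in the number of correct digits. As noted in \cite[Section 1.3]{Bon-time}, no analysis of that dynamics can have both advantages \cite[Appendix B]{SV-flow}. The reason is that two routes of nearly equal cost grow at nearly equal rates.

We ask whether this limitation belongs to the mechanism itself, or only to the usual choice of response. The mechanism consists of a linear flow law, one state variable per tube, and a common rule that reads only the pressure gradient in that tube. Any continuous dynamics can be accelerated by running its clock faster, so we also require that the relative growth rates be polynomially bounded.

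We show that under these constraints the mechanism solves LPs exactly in polynomial time. It suffices that the response be all-or-none, and that growth be faster than decay by a factor proportional to the number of tubes. The time then has a bound that does not involve the costs at all.

\subsection{Linear programming and the threshold dynamics}
\label{sec:def}

Let $A\in\R^{n\times m}$ have rank $n$ and columns $a_1,\dots,a_m$. Let $b\in\R^n$ be nonzero and let $c\in\R^m_{>0}$. The \emph{undirected LP} and its dual are
\begin{align}
\label{eq:P}
&\min\Big\{\cost(f):=\sum_j c_j|f_j| \;:\; Af=b\Big\},\\
\label{eq:D}
&\max\big\{b\tp y \;:\; |a_j\tp y|\le c_j \text{ for all } j\big\}.
\end{align}
Their common value is $\opt>0$. Problem \eqref{eq:P} includes undirected shortest paths, undirected transshipment and basis pursuit. Programs in standard form reduce to it (Section~\ref{sec:standard}).

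The state is a vector $x\in\R^m_{>0}$ of \emph{capacities}. It determines the \emph{potentials} $p$, the \emph{gradients} $u$, the \emph{flow} $q$ and the \emph{energy} $\En$:
\[
L:=\sum_j\frac{x_j}{c_j}a_ja_j\tp,\quad p:=L^{-1}b,\quad u_j:=\frac{a_j\tp p}{c_j},\quad q_j:=x_ju_j,\quad \En:=b\tp p .
\]
The flow always satisfies $Aq=b$. Following \cite{Bon-revised,KKM}, we let the capacities evolve by
\begin{equation}
\label{eq:response}
\dot x_j=g(|u_j|)\,x_j
\end{equation}
for a \emph{response function} $g$. The choice $g(y)=y-1$ gives the classical undirected dynamics $\dot x=|q|-x$. The saturating response of \cite{Bon-revised}, adapted there from \cite{TKN}, can be written as
\begin{equation}
\label{eq:hill}
g(y)=\frac{y^\mu-1}{1+y^\mu/M},
\end{equation}
with parameters $\mu,M>0$. Its values lie in $[-1,M]$. Letting $\mu\to\infty$ gives the \emph{threshold dynamics}
\begin{equation}
\label{eq:threshold}
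\dot x_j=r_jx_j,\qquad
\begin{cases}
r_j=-1 & \text{if } |u_j|<1,\\
r_j\in[-1,M] & \text{if } |u_j|=1,\\
r_j=M & \text{if } |u_j|>1.
\end{cases}
\end{equation}
A \emph{solution} is a locally absolutely continuous map $x:[0,\infty)\to\R^m_{>0}$ that satisfies \eqref{eq:threshold} at almost every time. In the variables $\ln x_j$, the right-hand side is bounded and upper semicontinuous, with nonempty compact convex values. Hence a solution exists from every positive start \cite[\S7]{Filippov}. It need not be unique, as two equal parallel tubes show. Our results hold for every solution.

\subsection{Our contribution}

A \emph{basic solution} is a vector $f$ with $Af=b$ whose support indexes linearly independent columns. Let $\beta_{\min}$ and $\beta_{\max}$ be the smallest and the largest absolute value of a nonzero entry of a basic solution. Put
\[
X:=\max\{\beta_{\max},\max_j x_j(0)\},\qquad
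\omega:=\min\{\beta_{\min},\min_j x_j(0)\},\qquad
\ell:=\ln\frac{MX}{\omega}.
\]
None of these quantities depends on $c$. Our main result is the following.

\begin{theorem}
\label{thm:exact}
Let $M\ge2^{11}m$. For every solution of \eqref{eq:threshold} there is a time
\[
T\le\min\Big\{39\,\ell+4\ln\frac{c_{\max}}{c_{\min}},\ 171\,m\ell\Big\}
\]
with the following properties.
\begin{enumerate}
\item[(a)] For $t\ge T$, the vector $p(t)$ is constant and is optimal for \eqref{eq:D}.
\item[(b)] For $t>s\ge T$ and $\theta:=e^{s-t}$, the vector $f:=(q(t)-\theta q(s))/(1-\theta)$ is optimal for \eqref{eq:P}. Moreover, $\big\|x(t)-|f|\big\|_\infty\le\theta X$ and $\|q(t)-f\|_\infty\le2\theta X$.
\end{enumerate}
\end{theorem}

The data may be real and degenerate, and the start may be any positive vector. In a shortest path problem the basic solutions are the simple source-sink paths, so $\beta_{\min}=\beta_{\max}=1$. We get a bound that depends only on the size of the graph.

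\begin{corollary}
\label{cor:paths}
Consider the shortest path problem in a connected undirected graph with $m\ge2$ edges and arbitrary positive real lengths. Let $M=2^{11}m$ and $x(0)=\one$. After time $O(m\log m)$, the potential difference between source and sink equals their distance. If the shortest path is unique, then after time $O(m\log m)$ its edges are exactly those of capacity greater than $1/2$.
\end{corollary}

For programs in standard form, the reduction to \eqref{eq:P} can be arranged so that all costs are within a factor of two. The first bound of Theorem~\ref{thm:exact} then gives logarithmic time.

\begin{corollary}
\label{cor:standard}
Let $A$ and $b\neq0$ be integral, with $A$ of rank $n$, and let $c\in\R^m$ be arbitrary. Suppose that $\min\{c\tp f: Af=b,\ f\ge0\}$ has an optimal solution. Let the integer $D$ bound the absolute values of the subdeterminants of $A$. Run \eqref{eq:threshold} on the instance \eqref{eq:lift}, which has one more row and one more column, with $M=2^{11}(m+1)$ and $x(0)=\one$. After time $O(\log(2mD\|b\|_1))$, the vectors $f$ and $p$ of Theorem~\ref{thm:exact}, without their last coordinates, are optimal for the given program and its dual.
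\end{corollary}

For approximate solutions, the discontinuity is not needed. The next bound is the counterpart of \eqref{eq:old}, and like \eqref{eq:old} it involves no condition number of $A$. Write $\Psi:=(c\tp x+\En)/2$.

\begin{theorem}
\label{thm:approx}
Let $M\ge32m$ and $0<\eps\le1$. Let $x$ solve \eqref{eq:threshold}, or let it solve \eqref{eq:response} with the response \eqref{eq:hill} and $\mu\ge16\ln(M+2)/\eps$. Then $\cost(q(t))\le(1+\eps)\,\opt$ for all
\[
t\ge\ln\frac{2\Psi(0)}{\min_jc_jx_j(0)}+4\ln\frac{2\Psi(0)}{\eps\,\opt}.
\]
If $x(0)\ge|f|$ for some $f$ with $Af=b$, then $\Psi(0)\le\cost(x(0))$.
\end{theorem}

Both fast growth and a steep response are needed.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
\item[(a)] For each $n\ge2$ there is a transshipment instance with $m=2n$ edges, unit supplies, integer lengths at most $2n^3$ and initial capacities in $[n^{-O(1)},1]$, with the following property. For every $M>0$, every solution of \eqref{eq:threshold} has $\cost(q(t))\ge n\cdot\opt$ for all $t\le(1+1/M)^n-1$.
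\item[(b)] Let $g$ be $\kappa$-Lipschitz with $(y-1)g(y)\ge0$ for all $y$, and let $0<\eps\le1/4$. Send one unit of flow through two parallel edges of lengths $1$ and $1+4\eps$, with $x(0)=(1/2,1/2)$. Then \eqref{eq:response} needs time at least $1/(30\kappa\eps)$ to reach $\cost(q)\le(1+\eps)\,\opt$.
\end{enumerate}
\end{theorem}

By part (a), the threshold dynamics takes exponential time when $M$ is constant, and a polynomial bound requires $M=\Omega(m/\log m)$. Part (b) is the familiar obstruction of nearly equal routes, stated for a general response.

We comment on what these bounds measure. If the unit of time is chosen so that no relative rate exceeds $1$, they are multiplied by $M$, and so remain polynomial for $M=O(m)$. What the rule does require is sensitivity: to obtain an exact optimum, a tube must compare its gradient with the threshold exactly. We do not bound the number of switchings, and we claim no new bound for LP in the Turing or arithmetic model.

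\subsection{Related work}

Convergence of the classical undirected dynamics for \eqref{eq:P} was proved by Becker et al.\ \cite{BBKKM} and by Facca, Cardin and Putti \cite{FCP}. For its Euler discretization, Straszak and Vishnoi \cite{SV-IRLS} gave a bound polynomial in $1/\eps$ and in the subdeterminants. For the discretized directed dynamics, \cite{BBKKM} gives a bound logarithmic in $1/\eps$. That bound is polynomial in the inverse of the cost gap between optimal and non-optimal basic solutions, and the same paper shows that a dependence on the gap is unavoidable.

General responses were introduced by Bonifaci \cite{Bon-revised}, who analyzed parallel edges. His simulations indicated faster convergence for large $\mu$ and large $M$, which agrees with our results. Karrenbauer, Kolev and Mehlhorn \cite{KKM} proved convergence to the optimum of \eqref{eq:P} for increasing differentiable responses with $g(y)\ge\alpha(y-1)$ for some $\alpha>0$, assuming that basic solutions have distinct costs. They give no time bound, and their condition excludes saturating responses. The Lyapunov function $\Psi$ is due to Facca, Daneri, Cardin and Putti \cite{FDCP}. Its monotonicity for general responses was observed in \cite{KKM}. We know of no earlier dynamics of the form \eqref{eq:response} with a time bound polynomial in both the input length and $\log(1/\eps)$.

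Finite-time convergence is itself a familiar feature of discontinuous systems for optimization; see \cite{CHZ,Cortes}, the inverse scale space flow for basis pursuit \cite{BMBO}, and the differential inclusions of \cite{LOD}. It is related to the exactness of regularization in LP \cite{MM}. Interior point methods also have continuous versions \cite{BL}, which use a barrier metric in place of the flow law above. That continuous time is a meaningful resource only together with a bound on speed or length is made precise in \cite{BGP}.

Our cost-independent bound is in the spirit of Tardos \cite{Tardos} and of Vavasis and Ye \cite{VY}. As in their work, we combine a proximity estimate with a count of relevant scales. Here the dynamics crosses the gaps between scales by itself, with no rounding or layering step. Lemma~\ref{lem:calm} is a continuous form of a standard count for multiplicative weights, namely that a bounded variable cannot be multiplied too often; see for instance \cite{GK}.

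\subsection{Organization of the paper}

Section~\ref{sec:basic} collects facts about flows and potentials. Section~\ref{sec:calm} shows that the potentials are dual feasible, or nearly so, most of the time. Theorem~\ref{thm:approx} is proved in Section~\ref{sec:cost}, Theorem~\ref{thm:exact} in Section~\ref{sec:exact}, and Corollary~\ref{cor:standard} in Section~\ref{sec:standard}. Section~\ref{sec:lower} contains the lower bounds.

\section{Basic properties of the dynamics}
\label{sec:basic}

\subsection{Notation}

Absolute values of vectors, and inequalities between vectors, are taken coordinatewise. A vector $f$ is \emph{feasible} if $Af=b$, and then its \emph{excess} is $\ex(f):=\cost(f)-\opt$. We say that $f$ \emph{conforms} to $h$ if $f_jh_j>0$ whenever $f_j\neq0$. An index $j$ is \emph{slack}, \emph{tight} or \emph{overloaded} according as $|u_j|<1$, $|u_j|=1$ or $|u_j|>1$. Along any trajectory we write $r_j:=\dot x_j/x_j$.

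\subsection{Intuition: the network case}

In a network, $u_j$ is the pressure drop per unit length along tube $j$. If no tube is overloaded, the pressures form a feasible dual solution. All slack tubes then shrink at full speed, however small their slack, and $\Psi$ falls at a rate no less than the optimality error. An overloaded tube can interrupt this progress. But it then grows $M$ times faster than it can ever shrink, while its capacity stays bounded. So each tube is overloaded for about a $1/M$ fraction of the time at most.

This gives exponential convergence in value. It does not give a bound independent of the lengths, since the decaying remains of a very long tube can dominate $\Psi-\opt$ for an arbitrarily long time. In Section~\ref{sec:exact} we subtract the contribution of old capacity. The resulting potential can fall by an arbitrarily large factor in time $O(\ell)$.

\subsection{Flows and potentials}

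The first two lemmas are standard; compare \cite{BBKKM,KKM}.

\begin{lemma}
\label{lem:energy}
For every feasible $f$,
\begin{equation}
\label{eq:energy}
\En=\sum_jc_jf_ju_j=\sum_jc_jx_ju_j^2\le\sum_j\frac{c_jf_j^2}{x_j}.
\end{equation}
Moreover $\cost(q)\le\Psi$, and along any locally absolutely continuous positive trajectory
\begin{equation}
\label{eq:psidot}
\dot\Psi=\frac12\sum_jc_jx_jr_j(1-u_j^2)\quad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
The first equality is $b\tp p=f\tp A\tp p$, and the second is its special case $f=q$. By Cauchy--Schwarz, $\En^2\le\En\sum_jc_jf_j^2/x_j$, which gives the inequality. Next, $\Psi=\frac12\sum_jc_jx_j(1+u_j^2)\ge\sum_jc_jx_j|u_j|=\cost(q)$. Finally, differentiating $\En=b\tp L^{-1}b$ gives $\partial\En/\partial x_j=-c_ju_j^2$, and \eqref{eq:psidot} follows.
\end{proof}

\begin{lemma}
\label{lem:decomp}
\begin{enumerate}
\item[(a)] For every feasible $h$ there are basic solutions $f^k$ conforming to $h$, and weights $\alpha_k>0$ with sum $1$, such that
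\[
|f^k|\le2m|h|\ \text{ for every }k,\qquad \sum_k\alpha_k|f^k|\le2|h|.
\]
\item[(b)] Every feasible $f$ that conforms to $q$ has $\|f\|_\infty\le\beta_{\max}$. In particular $\|q\|_\infty\le\beta_{\max}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The feasible vectors that conform to $h$ form a pointed polyhedron of dimension at most $m-1$, whose vertices are basic solutions. So $h$ is a convex combination of at most $m$ vertices, plus a recession direction, and all terms conform to $h$. Discard the direction and the vertices of weight less than $1/(2m)$. The remaining weight is at least $1/2$, and renormalizing it proves (a).

For $h=q$, every point $f$ of the polyhedron satisfies $\sum_jc_j|u_j||f_j|=\En$ by \eqref{eq:energy}. Since $u_j\neq0$ on the support of $q$, the polyhedron is bounded. It is therefore the convex hull of its vertices, which proves (b).
\end{proof}

We also need a proximity estimate for the dual.

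\begin{lemma}
\label{lem:prox}
If $y$ is feasible for \eqref{eq:D}, then \eqref{eq:D} has an optimal solution $\hat y$ with
$\|A\tp(\hat y-y)\|_\infty\le(\opt-b\tp y)/\beta_{\min}$.
\end{lemma}

\begin{proof}
A nonzero vector of a subspace is called elementary if its support is minimal. Every vector of a subspace is a sum of elementary vectors that conform to it \cite{Rock}. Take an optimal $y^*$ and decompose $A\tp(y^*-y)=\sum_kA\tp z^k$ in this way within the range of $A\tp$. Then $y^*-y=\sum_kz^k$, because $A\tp$ is injective.

By conformity, adding any subfamily of the $z^k$ to $y$ gives a feasible point of \eqref{eq:D}. In particular $y^*-z^k$ is feasible, so $b\tp z^k\ge0$. Let $\hat y$ be $y$ plus those $z^k$ for which $b\tp z^k>0$. Then $\hat y$ is optimal.

Let $z$ be one of the added vectors, and suppose $a_j\tp z\neq0$. By minimality of the support of $A\tp z$, the columns orthogonal to $z$ have rank $n-1$. So $n-1$ of them form a basis together with $a_j$. The corresponding basic solution $f$ satisfies $b\tp z=f_j\,a_j\tp z$. Thus $f_j\neq0$, and $|a_j\tp z|\le b\tp z/\beta_{\min}$. Summing over the added vectors proves the lemma.
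\end{proof}

\section{Time spent near the dual feasible region}
\label{sec:calm}

The following definition covers both the threshold rule and its smooth versions.

\begin{definition}
Let $0\le\delta\le1/8$. A locally absolutely continuous positive trajectory is \emph{$\delta$-sharp} if, for every $j$ and almost every time,
\begin{enumerate}
\item[(i)] $-1\le r_j\le M$ and $r_j(|u_j|-1)\ge0$;
\item[(ii)] $r_j\le-1/2$ if $|u_j|<1-\delta$, and $r_j\ge M/2$ if $|u_j|>1+\delta$.
\end{enumerate}
A time is \emph{regular} if $x$ is differentiable there, the rate conditions hold, and $\dot u_j=0$ for every tight $j$. For a solution of \eqref{eq:threshold}, the rate conditions include \eqref{eq:threshold} itself. A time is \emph{calm} if it is regular and $r_j<M/8$ for every $j$.
\end{definition}

Solutions of \eqref{eq:threshold} are $0$-sharp. Along a sharp trajectory, $x$, $p$, $u$ and $q$ are locally Lipschitz. Almost every time is regular, since a Lipschitz function has derivative zero almost everywhere on each of its level sets. At a calm time, (ii) gives $\|u\|_\infty\le1+\delta$. So $p/(1+\delta)$ is feasible for \eqref{eq:D}, and
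\begin{equation}
\label{eq:calm}
\En\le(1+\delta)\,\opt\qquad\text{at calm times.}
\end{equation}

\begin{lemma}
\label{lem:bounded}
Along a sharp trajectory, $\Psi$ is nonincreasing and each $e^tx_j(t)$ is nondecreasing. Moreover, $x_j(t)\le X$ and $c_jx_j(t)\le2\Psi(0)$.
\end{lemma}

\begin{proof}
The monotonicity statements follow from (i) and \eqref{eq:psidot}. Hence $c_jx_j\le2\Psi\le2\Psi(0)$. If $x_j>X$, then $|u_j|=|q_j|/x_j<1$ by Lemma~\ref{lem:decomp}(b), so $r_j\le0$. Thus $x_j$ never exceeds $X$.
\end{proof}

\begin{lemma}
\label{lem:calm}
Suppose that a sharp trajectory satisfies $x(t)\le e^\lambda x(0)$. Then the times in $[0,t]$ that are not calm have measure at most $8m(t+\lambda)/M$.
\end{lemma}

\begin{proof}
The function $1+r_j$ is nonnegative, and
\[
\int_0^t(1+r_j)=t+\ln\frac{x_j(t)}{x_j(0)}\le t+\lambda .
\]
So $r_j\ge M/8$ on a set of measure at most $8(t+\lambda)/M$. Sum over $j$.
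\end{proof}

\section{Convergence in cost value}
\label{sec:cost}

\begin{proposition}
\label{prop:sharp}
Let $M\ge32m$ and $\lambda:=\ln\big(2\Psi(0)/\min_jc_jx_j(0)\big)$. Every $\delta$-sharp trajectory satisfies
\[
\Psi(t)\le(1+4\delta)\,\opt+\Psi(0)\,e^{-(t-\lambda)/4}\qquad\text{for all }t\ge\lambda .
\]
\end{proposition}

\begin{proof}
Every term of \eqref{eq:psidot} is nonpositive. Keep those with $|u_j|<1-\delta$. The other indices have $1-u_j^2\le2\delta$, so
\[
\dot\Psi\le-\frac14\sum_{j:\,|u_j|<1-\delta}c_jx_j(1-u_j^2)
\le-\frac14\big(c\tp x-\En-2\delta\,c\tp x\big).
\]
We have $c\tp x-\En=2(\Psi-\En)$ and $c\tp x\le2\Psi$. At a calm time, \eqref{eq:calm} therefore gives
\[
\dot\Psi\le-\tfrac12\big((1-2\delta)\Psi-(1+\delta)\opt\big)
\le-\tfrac12(1-2\delta)\big(\Psi-(1+4\delta)\opt\big).
\]
The last step uses $1+\delta\le(1-2\delta)(1+4\delta)$, which holds for $\delta\le1/8$.

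Let $G$ be the positive part of $\Psi-(1+4\delta)\opt$. It is nonincreasing, and $\dot G\le-3G/8$ at almost every calm time. By Lemmas~\ref{lem:bounded} and~\ref{lem:calm}, the calm times in $[0,t]$ have measure at least $t-(t+\lambda)/4\ge3(t-\lambda)/4$. Hence $G(t)\le\Psi(0)e^{-9(t-\lambda)/32}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We check that the trajectory is $\delta$-sharp for $\delta=\eps/8$. This is clear for \eqref{eq:threshold}. The response \eqref{eq:hill} satisfies (i). It has $g(y)\ge M/2$ when $y^\mu\ge M+2$, and $g(y)\le-1/2$ when $y^\mu\le1/3$. Condition (ii) follows, because
\[
(1+\delta)^\mu\ge e^{\mu\delta/2}\ge M+2,\qquad (1-\delta)^\mu\le e^{-\mu\delta}\le1/3 .
\]
For the stated values of $t$, Proposition~\ref{prop:sharp} gives $\cost(q)\le\Psi\le(1+\eps/2)\opt+(\eps/2)\opt$. If $x(0)\ge|f|$ with $f$ feasible, then $\En(0)\le c\tp x(0)$ by \eqref{eq:energy}, which gives the last assertion.
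\end{proof}

\section{Exact convergence}
\label{sec:exact}

In this section $x$ is a solution of \eqref{eq:threshold} and $M\ge2^{11}m$. Dividing $b$ and $x$ by the same positive number changes neither $p$, the rates, nor $\ell$. So we assume $\beta_{\min}=1$. Writing $\Lambda:=e^\ell$, we then have
\[
X\ge1,\qquad \Lambda\ge MX,\qquad x(t)\le\Lambda\,x(0).
\]
In Lemma~\ref{lem:decomp}(a) we now have $|h_j|\ge1/(2m)$ on the support of each $f^k$.

Define the error $F$, the overload $H$, and a penalized dual gap $J$ by
\[
F:=\Psi-\opt,\qquad H:=\frac12\sum_jc_jx_j(u_j^2-1)_+,\qquad J:=\opt-\En+(M+1)H .
\]
They are locally Lipschitz in time. At calm times $H=0$ and $J\ge0$. Writing $r_j=-1+(1+r_j)$ in \eqref{eq:psidot} gives $\dot\Psi=-(\Psi-\En)-(M+1)H$. Equivalently,
\begin{equation}
\label{eq:Fdot}
\frac{d}{dt}\big(e^tF\big)=-e^tJ .
\end{equation}

For an optimal solution $\hat y$ of \eqref{eq:D}, put $\hat u_j:=a_j\tp\hat y/c_j\in[-1,1]$. Every feasible $f$ has $\sum_jc_jf_j\hat u_j=\opt$. Using this for a general $f$ and for $f=q$, we get
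\begin{align}
\label{eq:excess}
\ex(f)&=\sum_jc_j\big(|f_j|-f_j\hat u_j\big),\\
\label{eq:split}
F&=\frac12\sum_jc_jx_j\big[(u_j-\hat u_j)^2+(1-\hat u_j^2)\big].
\end{align}

\subsection{When the potentials stop}

\begin{lemma}
\label{lem:readout}
Suppose that $p$ is constant and feasible for \eqref{eq:D} on $[s,t]$, where $s<t$. Let $\theta=e^{s-t}$. Then $f:=(q(t)-\theta q(s))/(1-\theta)$ is optimal for \eqref{eq:P}, $\|f\|_\infty\le X$, and $x(t)=\theta x(s)+(1-\theta)|f|$.
\end{lemma}

\begin{proof}
The vector $\nu:=x(t)-\theta x(s)$ is nonnegative and vanishes on the slack indices. All other indices are tight, and $(1-\theta)f_j=\nu_ju_j$. Hence $(1-\theta)|f|=\nu$ and $f_ju_j=|f_j|$. Since $f$ is feasible, $\cost(f)=\En\le\opt$ by \eqref{eq:energy}. Finally, $f$ conforms to $q(t)$, so Lemma~\ref{lem:decomp}(b) applies.
\end{proof}

\begin{lemma}
\label{lem:stop}
Suppose that $p(s)$ is optimal for \eqref{eq:D}, and that some optimal solution $f$ of \eqref{eq:P} satisfies $|f|\le Mx(s)/2$. Then $p(t)=p(s)$ for all $t\ge s$.
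\end{lemma}

\begin{proof}
Let $s':=s+\ln2$. On $[s,s']$ we have $|f|\le Mx$, so \eqref{eq:energy} gives
\[
\En-\opt\le\sum_jc_j|f_j|(|u_j|-1)_+\le MH .
\]
Thus $J\ge0$ on $[s,s']$, and $F(t)\le e^{s-t}F(s)$ there by \eqref{eq:Fdot}. Now use \eqref{eq:split} with $\hat y=p(s)$, at the times $s$ and $t$. Since $x(t)\ge e^{s-t}x(s)$,
\[
F(t)\ge\frac12\sum_jc_jx_j(t)\big(u_j(t)-u_j(s)\big)^2+e^{s-t}F(s).
\]
So $u$, and hence $p$, is constant on $[s,s']$.

By Lemma~\ref{lem:readout}, $x(s')=(x(s)+|f'|)/2$ for an optimal $f'$. The optimal solution $(f+f')/2$ is at most $Mx(s')/2$ in absolute value. So the hypotheses hold again at $s'$, and we conclude by induction.
\end{proof}

\subsection{A potential function with delay}

Let
\[
Z(t):=\max_{\hat y}\ \frac12\sum_jc_jx_j(t)(1-\hat u_j^2),
\]
where $\hat y$ ranges over the compact set of optimal solutions of \eqref{eq:D}. Our potential function is
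\[
V(t):=F(t)-e^{-\ell}Z(t-\ell),\qquad t\ge\ell .
\]
It is locally Lipschitz, and $V\le F$. By Lemma~\ref{lem:bounded}, $e^tZ(t)$ is nondecreasing. So \eqref{eq:Fdot} gives
\begin{equation}
\label{eq:Vdot}
\dot V\le-V-J\qquad\text{almost everywhere.}
\end{equation}
The next lemma shows that $V$ controls how negative $J$ can be.

\begin{lemma}
\label{lem:heavy}
For every $t\ge\ell$ there is a basic solution $f$ such that
\[
0\le\ex(f)\le4V(t)\qquad\text{and}\qquad J(t)+\ex(f)\ge\tfrac12(M+1)H(t).
\]
\end{lemma}

\begin{proof}
Let $\hat y$ attain $Z(t-\ell)$, and let $\nu:=x(t)-e^{-\ell}x(t-\ell)\ge0$. All other quantities are evaluated at $t$. By \eqref{eq:split}, $V=\sum_jV_j$, where
\[
V_j:=\tfrac12c_j\big[x_j(u_j-\hat u_j)^2+\nu_j(1-\hat u_j^2)\big]\ge0 .
\]
We claim that
\begin{equation}
\label{eq:claim}
c_j\big(|q_j|-q_j\hat u_j\big)\le2V_j\qquad\text{whenever }|q_j|\ge\frac1{2m}.
\end{equation}
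Since $|u_j|\le(1+u_j^2)/2$, the left side is at most $\frac12c_jx_j[(u_j-\hat u_j)^2+(1-\hat u_j^2)]$. If $x_j\ge1/(4m)$, then $x_j-\nu_j\le X/\Lambda\le1/M\le x_j/2$. So $x_j\le2\nu_j$, and \eqref{eq:claim} follows. Otherwise $|u_j|>2$. Then $1-\hat u_j^2\le1\le(u_j-\hat u_j)^2$, and \eqref{eq:claim} follows again.

Apply Lemma~\ref{lem:decomp}(a) to $h=q$. By \eqref{eq:excess}, conformity and \eqref{eq:claim},
\[
\sum_k\alpha_k\,\ex(f^k)\le2\sum_{j:\,|q_j|\ge1/(2m)}c_j\big(|q_j|-q_j\hat u_j\big)\le4V .
\]
Choose $f=f^k$ with $\ex(f)\le4V$. It satisfies $|f_j|\le2mx_j|u_j|$, so by \eqref{eq:energy},
\[
\En\le\cost(f)+2m\sum_jc_jx_j|u_j|(|u_j|-1)_+\le\cost(f)+4mH .
\]
Hence $J+\ex(f)\ge(M+1-4m)H\ge(M+1)H/2$.
\end{proof}

In particular $V\ge0$ and $J\ge-4V$. With \eqref{eq:Vdot}, this gives, up to a null set of times,
\begin{equation}
\label{eq:rates}
\dot V\le3V\ \text{ for }t\ge\ell,\qquad \dot V\le-V\ \text{ at calm times }t\ge\ell .
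\end{equation}

\subsection{Crossing a gap between scales}

We first find a moment at which the gradients of all expensive coordinates move slowly.

\begin{lemma}
\label{lem:slow}
Let $t\ge\ell$ and $v:=V(t)$. Suppose that the calm times in $[t+1,t+\ell]$ have measure at least $1$. Then at one of these times
\[
x_j|\dot u_j|<\frac1{2m}\qquad\text{for every $j$ with }c_j\ge\Lambda^6v .
\]
\end{lemma}

\begin{proof}
Let $W:=\sum_jc_jx_j\dot u_j^2$, and consider a regular time. From $A\dot q=0$ we get $\dot p\tp A\dot q=0$. Since $\dot q_j=r_jx_ju_j+x_j\dot u_j$, this reads
\[
\sum_jc_jx_jr_ju_j\dot u_j=-W .
\]
Also, using $\dot u_j=0$ on the tight indices,
\[
\dot\En=q\tp A\tp\dot p=\sum_jc_jx_ju_j\dot u_j,\qquad
\dot H=MH+\sum_{j:\,|u_j|>1}c_jx_ju_j\dot u_j .
\]
In $\dot J=-\dot\En+(M+1)\dot H$, the coefficient of $c_jx_ju_j\dot u_j$ is therefore $r_j$ for each $j$ that is not tight. So $\dot J=M(M+1)H-W$. Lemma~\ref{lem:heavy} now gives
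\begin{equation}
\label{eq:W}
W\le-\dot J+2M(J+4V).
\end{equation}

By \eqref{eq:rates}, $V(\tau)\le ve^{3(\tau-t)}$ for $\tau\ge t$. By \eqref{eq:Vdot}, $0\le J+4V\le-\dot V+3V$. Hence
\[
\int_t^{t+\ell}(J+4V)\le v+(\Lambda^3-1)v=\Lambda^3v,\qquad -J(t+\ell)\le4\Lambda^3v .
\]
Also $\int_t^{t+1}J\le v$ by \eqref{eq:Vdot}, so $J(s_0)\le v$ for some $s_0\in[t,t+1]$. Integrating \eqref{eq:W} over $[s_0,t+\ell]$, we obtain
\[
\int_{t+1}^{t+\ell}W\le v+4\Lambda^3v+2M\Lambda^3v\le3M\Lambda^3v .
\]
So $W\le3M\Lambda^3v$ at some calm time in $[t+1,t+\ell]$. At that time, if $c_j\ge\Lambda^6v$, then
\[
(x_j\dot u_j)^2\le\frac{XW}{c_j}\le\frac{3MX}{\Lambda^3}\le\frac3{\Lambda^2}<\frac1{4m^2}. \qedhere
\]
\end{proof}

Let $\Sc$ be the finite set consisting of the costs $c_j$ and the positive excesses of basic solutions. We call its elements \emph{scales}.

\begin{lemma}
\label{lem:jump}
Assume the hypotheses of Lemma~\ref{lem:slow}.
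\begin{enumerate}
\item[(a)] If $\Lambda^6v\le c_{\min}$, then $p$ is constant and optimal for \eqref{eq:D} on $[t+\ell,\infty)$.
\item[(b)] If $0<\Delta\le v$ and no scale lies in $(\Delta,\Lambda^7v)$, then $V(t+2\ell)\le\Lambda^4\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be the time given by Lemma~\ref{lem:slow}. No index is overloaded at $s$. The vector $h:=q(s)+\dot q(s)$ is feasible, and
\[
h_j=x_j\dot u_j\ \text{ if $j$ is slack},\qquad h_j=(1+r_j)x_ju_j\ \text{ if $j$ is tight}.
\]
Apply Lemma~\ref{lem:decomp}(a) to $h$. Suppose that $f^k_j\neq0$ and $c_j\ge\Lambda^6v$. Then $|h_j|\ge1/(2m)$, so $j$ is tight by Lemma~\ref{lem:slow}, and conformity gives $f^k_ju_j=|f^k_j|$. For every other $j$ we have $f^k_ju_j\ge-|f^k_j|$. By \eqref{eq:energy} and \eqref{eq:calm},
\begin{equation}
\label{eq:round}
\opt\ge\En(s)\ge\cost(f^k)-2\sum_{j:\,c_j<\Lambda^6v}c_j|f^k_j|\qquad\text{for every }k.
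\end{equation}

(a) The sum in \eqref{eq:round} is empty, so $p(s)$ and all the $f^k$ are optimal. The optimal solution $f:=\sum_k\alpha_kf^k$ is supported on tight indices. On these,
\[
|f_j|\le2|h_j|\le(2+M/4)x_j(s)\le Mx_j(s)/2,
\]
because $s$ is calm. Lemma~\ref{lem:stop} finishes the proof.

(b) Each cost in the sum in \eqref{eq:round} is at most $\Delta$. Hence $\opt-\En(s)\le2mX\Delta$. Apply Lemma~\ref{lem:prox} to $y=p(s)$, and use the resulting $\hat y$ in \eqref{eq:split}. Since $|u_j(s)-\hat u_j|\le2$,
\[
F(s)-Z(s)\le\frac12\sum_jc_jx_j(u_j-\hat u_j)^2\le\sum_jx_j\,|a_j\tp(p(s)-\hat y)|\le2m^2X^2\Delta .
\]
On $[s,s+\ell]\subseteq[t,t+2\ell]$ we have $4V\le4\Lambda^6v<\Lambda^7v$ by \eqref{eq:rates}. So the basic solution of Lemma~\ref{lem:heavy} has excess below $\Lambda^7v$, and therefore at most $\Delta$. Thus $J\ge-\Delta$ on $[s,s+\ell]$. Integrating \eqref{eq:Fdot} gives $F(s+\ell)\le F(s)/\Lambda+\Delta$, and so
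\[
V(s+\ell)\le\frac{F(s)-Z(s)}{\Lambda}+\Delta\le\Lambda\Delta .
\]
Since $0\le(t+2\ell)-(s+\ell)\le\ell$, \eqref{eq:rates} gives $V(t+2\ell)\le\Lambda^4\Delta$.
\end{proof}

\subsection{Counting scales}

There may be exponentially many scales, but they form few clusters.

\begin{lemma}
\label{lem:scales}
The set $\{\log_\Lambda\sigma:\sigma\in\Sc\}$ is covered by $3m$ intervals of length $1$.
\end{lemma}

\begin{proof}
The costs need at most $m$ intervals. Fix an optimal $\hat y$. By \eqref{eq:excess}, the excess of a basic solution is a sum of at most $m$ of the $2m$ nonnegative numbers $c_j(1\pm\hat u_j)$, with coefficients in $[1,X]$. If $\gamma$ is the largest number used, the excess lies in $[\gamma,mX\gamma]\subseteq[\gamma,\Lambda\gamma]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $k\ge0$ let $t_k:=(2k+1)\ell$ and $w_k:=\log_\Lambda V(t_k)\in[-\infty,\infty)$. Call the epoch $[t_k,t_{k+1}]$ \emph{good} if its non-calm times have measure at most $\ell/4$. By \eqref{eq:rates}, $w_{k+1}\le w_k+6$ in every epoch. In a good epoch,
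\[
w_{k+1}\le w_k-\tfrac74+\tfrac34=w_k-1 .
\]
Lemma~\ref{lem:jump} applies at the start of each good epoch, since $3\ell/4-1\ge1$.

We measure progress only near the scales. Put $w_*:=\log_\Lambda c_{\min}-7$ and
\[
U:=\bigcup_{\sigma\in\Sc}[\log_\Lambda\sigma-8,\ \log_\Lambda\sigma+5].
\]
Let $\varphi_k$ be the measure of $\{w\in U:w_*\le w\le w_k\}$. Then $\varphi_{k+1}\le\varphi_k+6$ for all $k$.

Consider a good epoch, and let $v=V(t_k)$. Call the epoch \emph{final} if $\Lambda^6v\le c_{\min}$. We claim that otherwise $\varphi_{k+1}\le\varphi_k-1$. Indeed, then $w_k>w_*+1$, and there are two cases.
\begin{itemize}
\item Some scale lies in $(\Lambda^{-5}v,\Lambda^7v)$. Then $[w_k-1,w_k]\subseteq U$, and the claim follows from $w_{k+1}\le w_k-1$.
\item No scale lies in that interval. Since $c_{\min}<\Lambda^6v$, there is a largest scale $\Delta\le\Lambda^{-5}v$, and $\Delta\ge c_{\min}$. Lemma~\ref{lem:jump}(b) gives $w_{k+1}\le\log_\Lambda\Delta+4$. The claim follows because $[\log_\Lambda\Delta+4,\log_\Lambda\Delta+5]\subseteq U\cap[w_*,w_k]$.
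\end{itemize}

Let $k\ge1$. By Lemma~\ref{lem:calm} with $\lambda=\ell$, the non-calm times in $[0,t_k]$ have measure at most $16m(k+1)\ell/M\le k\ell/64$. So at most $k/16$ of the first $k$ epochs fail to be good. If none of the first $k$ epochs is final, then
\[
0\le\varphi_k\le\varphi_0-\frac{15k}{16}+\frac{6k}{16},
\]
and hence $k\le2\varphi_0$. Thus some final epoch ends by time $T:=(4\varphi_0+3)\ell$. Lemma~\ref{lem:jump}(a) gives part (a) of the theorem. Part (b) follows from Lemma~\ref{lem:readout}, since $x(t)-|f|=\theta(x(s)-|f|)$ and $q(t)-f=\theta(q(s)-f)$.

It remains to bound $\varphi_0$. Lemma~\ref{lem:scales} gives $\varphi_0\le14\cdot3m$, so $T\le171m\ell$. Next, \eqref{eq:energy} applied to a basic solution gives $\En(0)\le mc_{\max}X^2/\omega$. Therefore
\[
V(\ell)\le\Psi(0)\le mc_{\max}X^2/\omega\le\Lambda^2c_{\max}.
\]
So $\varphi_0\le9+\log_\Lambda(c_{\max}/c_{\min})$, and $T\le39\ell+4\ln(c_{\max}/c_{\min})$.
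\end{proof}

\section{Linear programs in standard form}
\label{sec:standard}

Let $A$, $b$, $c$ and $D$ be as in Corollary~\ref{cor:standard}. Put $B:=nD\|b\|_1+1$, and choose any $K>0$ with $K\ge(nD+3)\|c\|_\infty$. Consider the undirected LP
\begin{equation}
\label{eq:lift}
\min\Big\{\sum_j(c_j+K)|f_j|+K|w|\;:\;Af=b,\ \ \one\tp f+w=B\Big\}.
\end{equation}
Its matrix has full row rank. Its costs are positive and lie within a factor of two of each other.

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Take an optimal basis of the given program. Let $f^*$ be its primal solution, $z^*$ its value, and $d\ge0$ its vector of reduced costs. By Cramer's rule, $\|f^*\|_1<B$ and $d_j\le(nD+1)\|c\|_\infty<2(c_j+K)$.

Write $a^-:=\max\{-a,0\}$. If $(f,w)$ is feasible for \eqref{eq:lift}, then $c\tp f=z^*+d\tp f$, and its objective value is
\begin{multline*}
c\tp f+KB+2\sum_j(c_j+K)f_j^-+2Kw^-\\
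\ge z^*+KB+\sum_j\big(2(c_j+K)-d_j\big)f_j^-+2Kw^- .
\end{multline*}
The point $(f^*,B-\one\tp f^*)$ has value $z^*+KB$. So this is the optimal value of \eqref{eq:lift}, and every optimal $(f,w)$ has $f\ge0$ and $c\tp f=z^*$.

Let $(y,y_0)$ be optimal for the dual of \eqref{eq:lift}. Since $B-\one\tp f^*>0$, complementary slackness gives $y_0=K$. It follows that $A\tp y\le c$ and $b\tp y=z^*$.

Expanding along the last row shows that the subdeterminants of the matrix of \eqref{eq:lift} are at most $D':=(n+1)D$ in absolute value. By Cramer's rule, this instance has $\beta_{\min}\ge1/D'$ and $\beta_{\max}\le D'(\|b\|_1+B)$. Hence $\ell=O(\log(2mD\|b\|_1))$, and Theorem~\ref{thm:exact} gives $T\le39\ell+4\ln2$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take nodes $0,1,\dots,n$. Each node $k\ge1$ supplies one unit. Node $0$ is the sink and has potential $0$. Join each $k\ge1$ to $0$ by a \emph{spoke} of length $R:=2n^3$, and to $k-1$ by a \emph{rim edge} of length $1$. Both edges get the index $k$ and are oriented away from $k$. Routing along the rim shows that $\opt\le n^2$.

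Let $\zeta:=1/(8R)$ and $\eta:=\zeta^2/(16nR)$. Start with capacity $1$ on the spokes and $\eta/e$ on the rim edges. This vector dominates the flow that uses only spokes, so $\Psi(0)\le c\tp x(0)\le2nR$. Thus $\En\le4nR$ at all times. By \eqref{eq:energy}, a rim edge of capacity at most $\eta$ carries flow at most $\sqrt{4nR\eta}=\zeta/2$ in absolute value.

Let $\tau_k$ be the first time at which some rim edge of index at least $k$ has capacity $\eta$, with $\tau_k=\infty$ if there is no such time. Then $1/M\le\tau_1\le\dots\le\tau_n$. Fix $i\ge k$. Up to time $\tau_k$, flow conservation at node $i$ keeps the flow on spoke $i$ in $[1-\zeta,1+\zeta]$. A capacity falls when it exceeds the absolute flow and rises when it is smaller. So the capacity of spoke $i$ also stays in $[1-\zeta,1+\zeta]$. Its gradient is then within $3\zeta$ of $1$, which means that $|p_i-R|\le3/8$.

Consequently, every rim edge of index at least $k+1$ is slack up to time $\tau_k$. If $\tau_k$ is finite, such an edge has capacity $\eta e^{-1-\tau_k}$ at that time. It cannot grow at a relative rate above $M$, so
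\[
\tau_{k+1}\ge\tau_k+\frac{1+\tau_k}{M}.
\]
By induction, $1+\tau_n\ge(1+1/M)^n$. Up to time $\tau_n$, spoke $n$ carries at least half a unit, so $\cost(q)\ge n^3\ge n\cdot\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By \eqref{eq:psidot}, $\Psi$ is nonincreasing, and $\Psi(0)\le c\tp x(0)\le3/2$. So $0<p=\En\le3$. The gradients $u_1=p$ and $u_2=p/(1+4\eps)$ differ by at most $12\eps$. Therefore $\ln(x_1(t)/x_2(t))\le12\kappa\eps t$.

Here $\opt=1$ and $\cost(q)=1+4\eps q_2$. So the required accuracy forces $q_1/q_2\ge3$. Since $q_1/q_2=(1+4\eps)x_1/x_2\le2x_1/x_2$, we need $x_1/x_2\ge3/2$. This takes time at least $\ln(3/2)/(12\kappa\eps)\ge1/(30\kappa\eps)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} D.~A. Bayer and J.~C. Lagarias. The nonlinear geometry of linear programming, I: Affine and projective scaling trajectories. \emph{Trans. Amer. Math. Soc.} 314 (1989).

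\bibitem{BBKKM} R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev and K.~Mehlhorn. Two results on slime mold computations. \emph{Theoret. Comput. Sci.} 773 (2019), 79--106.

\bibitem{Bon-time} V.~Bonifaci. On the convergence time of a natural dynamics for linear programming. arXiv:1611.06729, 2016.

\bibitem{Bon-revised} V.~Bonifaci. A revised model of fluid transport optimization in \emph{Physarum polycephalum}. \emph{J. Math. Biol.} 74 (2017), 567--581.

\bibitem{BMV} V.~Bonifaci, K.~Mehlhorn and G.~Varma. Physarum can compute shortest paths. \emph{J. Theoret. Biol.} 309 (2012), 121--133.

\bibitem{BGP} O.~Bournez, D.~S. Gra\c{c}a and A.~Pouly. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. \emph{J. ACM} 64 (2017).

\bibitem{BMBO} M.~Burger, M.~M\"oller, M.~Benning and S.~Osher. An adaptive inverse scale space method for compressed sensing. \emph{Math. Comp.} 82 (2013).

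\bibitem{CHZ} E.~K.~P. Chong, S.~Hui and S.~H. \.Zak. An analysis of a class of neural networks for solving linear programming problems. \emph{IEEE Trans. Automat. Control} 44 (1999).

\bibitem{Cortes} J.~Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica} 42 (2006).

\bibitem{FCP} E.~Facca, F.~Cardin and M.~Putti. Physarum dynamics and optimal transport for basis pursuit. arXiv:1812.11782.

\bibitem{FDCP} E.~Facca, S.~Daneri, F.~Cardin and M.~Putti. Numerical solution of Monge--Kantorovich equations via a dynamic formulation. arXiv:1709.06765.

\bibitem{Filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{GK} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.} 37 (2007).

\bibitem{KKM} A.~Karrenbauer, P.~Kolev and K.~Mehlhorn. Convergence of the non-uniform Physarum dynamics. arXiv:1901.07231.

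\bibitem{LOD} G.~P. Langlois, A.~Onwunta and J.~Darbon. Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions. arXiv:2610.30300, 2026.

\bibitem{MM} O.~L. Mangasarian and R.~R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM J. Control Optim.} 17 (1979), 745--752.

\bibitem{NYT} T.~Nakagaki, H.~Yamada and \'A.~T\'oth. Maze-solving by an amoeboid organism. \emph{Nature} 407 (2000), 470.

\bibitem{Rock} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, Univ. of North Carolina Press, 1969.

\bibitem{SV-IRLS} D.~Straszak and N.~K. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712, 2016.

\bibitem{SV-flow} D.~Straszak and N.~K. Vishnoi. Natural algorithms for flow problems. In \emph{Proc. SODA 2016}, 1868--1883.

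\bibitem{SV-LP} D.~Straszak and N.~K. Vishnoi. On a natural dynamics for linear programming. In \emph{Proc. ITCS 2016}; arXiv:1511.07020.

\bibitem{Tardos} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34 (1986).

\bibitem{TKN} A.~Tero, R.~Kobayashi and T.~Nakagaki. A mathematical model for adaptive transport network in path finding by true slime mold. \emph{J. Theoret. Biol.} 244 (2007), 553--564.

\bibitem{VY} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Programming} 74 (1996).

\end{thebibliography}

\end{document}
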